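\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\Cwk}{C_{\text{a-wk}}}
\newcommand{\Cstr}{C_{\text{a-str}}}
\newcommand{\Csem}{C_{\text{m-sem}}}
\newcommand{\Cmis}{C_{\text{m-mis}}}
\newcommand{\Cbl}{C_{\text{blind}}}

\begin{document}

\title{Secrecy Capacities and Symmetrizability of General Arbitrarily Varying Wiretap Channels with an Eavesdropping Jammer}
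\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secret communication without shared randomness when the jammer and the eavesdropper are one party, who chooses each channel state from what he has overheard so far. For every finite memoryless arbitrarily varying wiretap channel (AVWC) without cost constraints, we prove that the secrecy capacity is zero if the main channel is symmetrizable and equals a regularized formula otherwise. Its value is the same for average error with weak secrecy as for maximal error with semantic security. For general AVWCs, with arbitrary memory and constraints but a sub-double-exponential number of adversarial views, we prove an information-spectrum capacity formula with a symmetrizability constraint. A pairwise form of this constraint suffices when the number of views is at most exponential, and can fail at any faster growth. For unconstrained memoryless AVWCs with a binary input, a state-independent main channel, or a main channel whose output distribution the jammer cannot hold fixed, we give a single-letter condition for positive capacity. It is the same as for a jammer who hears nothing. Listening can nevertheless lower the capacity from at least $1-\epsilon$ to at most $\epsilon$.
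\end{abstract}

\section{Introduction}
An arbitrarily varying wiretap channel (AVWC) is usually studied with two separate adversaries. The jammer, James, selects the states but hears nothing; we call such a jammer \emph{blind}. The eavesdropper, Eve, listens but cannot act. Boche, Cai, Chen and Geitz \cite{BCCG} compared strong and semantic secrecy in this setting, for memoryless channels and for general AVWCs (GAVWCs). They left open the case in which James and Eve are the same party. They also asked whether a form of symmetrizability decides when a general channel has positive capacity. This paper addresses both problems. Throughout, the sender Alice may randomize privately, but she shares no randomness with the receiver Bob.

\subsection{Literature Review}
Against a blind jammer, the average error capacity of an unconstrained memoryless channel is either zero or equal to the capacity with shared randomness \cite{Ahlswede}. It is zero exactly when the channel is symmetrizable \cite{Ericson,CN}. This dichotomy was carried over to the AVWC in \cite{MBL,BBS,NWB}, and the capacity was expressed by a regularized formula in \cite{WNB}. Semantic security was treated in \cite{GCP,BCCG}. A jammer who knows the channel input was considered in \cite{JWJB}, with shared randomness.

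Much less is known when the jammer listens and no randomness is shared. Adversaries who read and modify chosen positions were studied in \cite{WS,Wang}. Dey, Jaggi and Langberg \cite{DJL} treated jammers with a noisy noncausal view. They found the secrecy capacity of several binary channels, and a lower bound for state-deterministic channels under an extra entropy condition. Delayed observations were studied without secrecy in \cite{DJLS}, and for authentication in \cite{BPDK}. We know of no earlier capacity theorem without shared randomness that covers all finite memoryless AVWCs with a listening jammer.

For channels without a jammer, general capacity formulas are given in \cite{VH} and, with secrecy, in \cite{Hayashi,BL}. Kosut and Kliewer \cite{KK} proved a one-shot achievability bound against a blind jammer. Their decoder, which follows \cite{CN}, compares codewords in pairs, and so does ours. We use three further known devices: binning with concentration at each eavesdropper output \cite{Devetak,WNB,GCP}, list decoding followed by a short check \cite{Langberg,BPDK}, and the sequence form of a game \cite{vS}. The idea that a jammer who cannot identify the codeword acts like a blind one is due to \cite{DJL}.

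\subsection{Connections to Cryptography}
Our strongest criteria describe a single active attacker of unlimited computing power. In the secrecy game he names two messages, Alice sends one of them, and he steers the channel adaptively to learn which. In the reliability game he chooses the message himself and uses what he overhears to cause an error. One code must win both games. This covers the two scenarios left open in \cite{BCCG}, in which James is Eve, or James is both Eve and the selector of the messages.

The method of \cite{BCCG} takes a union bound over strategies, and loses no rate if their number is sub-double-exponential. A listening jammer has double-exponentially many strategies. We take the union bound over his possible \emph{views} instead. On a memoryless channel there are only exponentially many.

\subsection{Main Contributions}
We consider three questions:
\begin{itemize}
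\item What is the secrecy capacity of a memoryless AVWC when James is Eve, and does it depend on the error and secrecy criteria?
\item What takes the place of symmetrizability for general channels?
\item How much does the jammer gain by listening?
\end{itemize}
Theorem~\ref{th:dm} answers the first question for finite alphabets without cost constraints. The capacity is zero for a symmetrizable main channel and is given by a regularized formula otherwise, under all criteria. The dichotomy depends on secrecy: it fails for reliability alone under maximal error. Theorem~\ref{th:gen} answers the second question when the number of views is sub-double-exponential. Theorems~\ref{th:pos} and~\ref{th:sep} concern the third question for memoryless channels. Listening can reduce the capacity by an unbounded factor. It cannot reduce it to zero, except possibly for the \emph{maskable} main channels defined below.\footnote{Logarithms are to base 2, $[J]=\{1,\dots,J\}$, $\SD$ is total variation distance, and $h$ is the binary entropy function. All alphabets are finite.}

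\section{Definitions}
The \emph{view} $T$ of James is the record of everything he does and observes. The probability of an outcome is a product of factors contributed by the channel and factors contributed by his choices. The latter depend only on his view. We take this factorization as the definition.

\begin{definition}\label{def:ch}
A GAVWC with an eavesdropping jammer consists, for each $n$, of finite sets $\cX_n,\cY_n,\cT_n$ with $\log|\cX_n|=O(n)$, a function $N(y,t|x)\ge0$, and a nonempty compact convex set $\Sigma_n\subset[0,1]^{\cT_n}$ of strategies, such that $\sum_{y,t}\sigma(t)N(y,t|x)=1$ for all $x$ and $\sigma$. If Alice sends $x$ and James uses $\sigma$, then Bob receives $y$ and James has view $t$ with probability $\sigma(t)N(y,t|x)$.
\end{definition}

The definition allows memory, cost constraints and noncausal observations. A GAVWC of \cite{BCCG} with finitely many channel pairs is the case in which $t$ consists of the chosen pair and Eve's output, and $\sigma(t)$ is the probability of that pair.

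A \emph{memoryless AVWC} is a finite family of channels $N_s(y,z|x)$, $s\in\cS$, with marginals $W_s(y|x)$ and $V_s(z|x)$. The family $W$ is the main channel. For a distribution $q$ on $\cS$ put $W_q=\sum_sq(s)W_s$, and write $Y_q$ and $Z_s$ for the outputs of $W_q$ and $V_s$. James chooses $s_i$ after seeing $z^{i-1}$, with no cost constraint. Thus $t=(s^n,z^n)$ and
\begin{equation}
N(y^n,t|x^n)=\prod_{i=1}^nN_{s_i}(y_i,z_i|x_i),\qquad
\sigma(t)=\prod_{i=1}^n\sigma_i(s_i|s^{i-1},z^{i-1}).
\end{equation}
A mixture of such strategies is again of this form \cite{vS}, so $\Sigma_n$ is convex.

\begin{remark}
Suppose James also observes a noisy version $z_i'$ of the current letter before he chooses $s_i$. Equivalently, he chooses a map $z_i'\mapsto s_i$ beforehand and learns $z_i'$ afterwards. Our results therefore cover causal as well as strictly causal jammers, with these maps as states.
\end{remark}

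\begin{definition}
A code consists of a message set $[J]$, a stochastic encoder into $\cX_n$, and a decoder $\psi:\cY_n\to[J]$. When $j$ is sent and $\sigma$ is used, let $e(j,\sigma)$ be the error probability and $Q^\sigma_j$ the law of $T$. Let $M$ denote the message. The four capacities below are the suprema of $\liminf\frac1n\log J$ over sequences of codes for which both listed quantities tend to zero.
\begin{center}
\begin{tabular}{lll}
Capacity & Error & Leakage\\ \hline
$\Cwk$ & $\max_\sigma\frac1J\sum_je(j,\sigma)$ & $\max_\sigma\frac1nI(M;T)$, $M$ uniform\\[2pt]
$\Cstr$ & $\max_\sigma\frac1J\sum_je(j,\sigma)$ & $\max_\sigma I(M;T)$, $M$ uniform\\[2pt]
$\Csem$ & $\max_{\sigma,j}e(j,\sigma)$ & $\mathrm{Adv}^{DS}=\max_{\sigma,j,j'}\SD(Q_j^\sigma,Q_{j'}^\sigma)$\\[2pt]
$\Cmis$ & $\max_{\sigma,j}e(j,\sigma)$ & $\mathrm{Adv}^{MIS}=\max_{\sigma,P_M}I(M;T)$
\end{tabular}
\end{center}
For a memoryless AVWC, $\Cbl$ is the value of $\Cwk$ when the states may not depend on the outputs $z_i$.
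\end{definition}

The distinguishing advantage $\mathrm{Adv}^{DS}$ is within a factor of two of the semantic security advantage \cite{BTV}. Hence $\Csem$ is the semantic secrecy capacity.

An \emph{input} is a pair $(U,X)$ of random variables, with $U$ on a finite set $\cU$ and $X$ on $\cX_n$. We usually denote it by $U$ alone. Put
\[
N(y,t|u)=\sum_xP_{X|U}(x|u)N(y,t|x),\qquad N(t|u)=\sum_yN(y,t|u),\qquad N(t)=\sum_uP_U(u)N(t|u).
\]
The \emph{reference law} of $(U,Y,T)$ is $P_\sigma(u,y,t)=P_U(u)\sigma(t)N(y,t|u)$, and $I_\sigma$ denotes mutual information under it. The information densities are
\[
\imath_\sigma(u;y)=\log\frac{P_\sigma(y|u)}{P_\sigma(y)},\qquad \imath(u;t)=\log\frac{N(t|u)}{N(t)}.
\]
Neither $\imath(u;t)$ nor the law of $(U,Y)$ given $T=t$ depends on $\sigma$. For a sequence of inputs $\mathbf U=(U_n)$ define
\begin{align*}
I_B(\mathbf U)&=\sup\{b:\ \textstyle\sup_\sigma P_\sigma\{\imath_\sigma(U_n;Y)<nb\}\to0\},\\
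I_E(\mathbf U)&=\inf\{a\ge0:\ \textstyle\sup_\sigma P_\sigma\{\imath(U_n;T)>na\}\to0\}.
\end{align*}

\begin{definition}
A \emph{rule} assigns to each $y$ a relation ``$u$ beats $u'$ at $y$'' on $\cU$, in which no element beats itself and no two elements beat each other. For an input $U$ and an integer $L\ge1$, let
\begin{equation}
\sym_L(U)=\min_{\text{rules}}\ \max_{\sigma,F}\ P_\sigma\{U\text{ fails to beat some }u'\in F(T)\text{ at }Y\},
\end{equation}
where $F$ ranges over maps from views to subsets of $\cU$ of size at most $L$. Also let
\begin{equation}
\tau(U)=\min\ \SD(P_{UU'Y},P_{U'UY}),
\end{equation}
where the minimum is over $\sigma$ and over all channels that produce $U'\in\cU$ from $T$.
\end{definition}

Thus $\tau(U)=0$ means that James can forge a word $U'$ that is exchangeable with the true one given Bob's output. The two quantities are related as follows; the proof is in Appendix~\ref{app:tau}.

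\begin{lemma}\label{lem:tau}
For every input and every $L$, $\ \frac12(1-\tau(U))\le\sym_L(U)\le L(1-\tau(U))$.
\end{lemma}

\begin{definition}
The main channel $W$ of a memoryless AVWC is \emph{symmetrizable} \cite{Ericson,CN} if there is a stochastic matrix $\Lambda:\cX\to\cS$ such that
\begin{equation}\label{eq:D}
D_\Lambda(x,x',y):=\sum_s\Lambda(s|x')W_s(y|x)
\end{equation}
is symmetric in $x$ and $x'$. It is \emph{maskable} if there is a distribution $\pi$ on $\cY$ such that, for every distribution $P$ on $\cX$, the output distribution $PW_q$ equals $\pi$ for some $q$.
\end{definition}

\section{Main Results}
We take the three questions in turn. For a memoryless AVWC put
\begin{equation}\label{eq:Rstar}
R^*=\sup_{\ell\ge1}\frac1\ell\ \sup_{(U,X^\ell)}\Big[\min_{\sigma\in\Sigma_\ell}I_\sigma(U;Y^\ell)-\max_{\sigma\in\Sigma_\ell}I_\sigma(U;S^\ell,Z^\ell)\Big].
\end{equation}

\begin{theorem}\label{th:dm}
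For every memoryless AVWC with an eavesdropping jammer, $\Cwk$, $\Cstr$, $\Csem$ and $\Cmis$ have the common value
\[
C=\begin{cases}0,&\text{if $W$ is symmetrizable},\\ R^*,&\text{otherwise}.\end{cases}
\]
Every rate below $C$ is attained with maximal error, $\mathrm{Adv}^{DS}$ and $\mathrm{Adv}^{MIS}$ exponentially small in $n$.
\end{theorem}

\begin{corollary}\label{cor}
Suppose $W$ is not symmetrizable and $I(U;Y_q)\ge I(U;Z_s)$ for all $q$, all $s$ and all one-letter inputs. Then
\[
C=\Cbl=\max_{P_X}\Big[\min_qI(X;Y_q)-\max_sI(X;Z_s)\Big].
\]
\end{corollary}

Both are proved in Appendix~\ref{app:dm}. The blind dichotomy is proved by sending a public seed in a short prefix. Here James may overhear the seed. Worse, non-symmetrizability alone does not allow even one bit to be sent with small maximal error.

\begin{example}
Let $\cS=\cY=\{0,1\}$, $\cX=\{0,1,2\}$ and $Z=X$. Let $(W_0(1|x),W_1(1|x))$ be $(0,1)$, $(0,\frac12)$, $(\frac12,1)$ for $x=0,1,2$. With $\lambda_x=\Lambda(1|x)$, symmetrizability requires $\lambda_1=\lambda_0/2$, $\lambda_2=(1+\lambda_0)/2$ and $\lambda_2=1+\lambda_1$. These equations are inconsistent.

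A jammer who knows the message and $X^{i-1}$ knows the law of $X_i$ given the whole past. Since $W_0(1|x)\le\frac12\le W_1(1|x)$, he can randomize $S_i$ so that $Y_i$ is uniform given that past. Then $Y^n$ is uniform for every message, and every code with $J\ge2$ has maximal error at least $\frac12$.
\end{example}

We turn to general channels. Put
\[
L_n=1+\Big\lfloor\frac{\log|\cT_n|}{n}\Big\rfloor,\qquad \rho=\limsup_{n\to\infty}\frac1n\log L_n.
\]
Thus $\rho=0$ means that the number of views is sub-double-exponential.

\begin{theorem}\label{th:gen}
Consider any GAVWC with an eavesdropping jammer.
\begin{enumerate}
\item $\Cwk-\rho\le\Csem\le\Cwk$ and $\Cstr-\rho\le\Cmis\le\Cstr$.
\item If $\rho=0$, then
\begin{equation}\label{eq:gen}
\Cwk=\Csem=\sup\Big(\{0\}\cup\{I_B(\mathbf U)-I_E(\mathbf U):\ \sym_{L_n}(U_n)\to0\}\Big).
\end{equation}
\item If $\log|\cT_n|=O(n)$, the constraint in \eqref{eq:gen} is equivalent to $\tau(U_n)\to1$.
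\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gen}. Part 1 is the counterpart of \cite[Theorem 3]{BCCG}, with views in place of strategies and no condition on small transition probabilities. If James observes nothing, his view is the state and $I_E=0$. So a general arbitrarily varying channel with at most exponentially many states has positive capacity if and only if some input sequence has $I_B>0$ and $\tau(U_n)\to1$. This answers the positivity question of \cite{BCCG} for such channels. The next example shows that the pairwise condition is insufficient at any faster growth.

\begin{example}
Let $\omega=\omega_n\to\infty$ with $\log\omega=o(n)$. Alice sends $(i,w)\in[\omega]\times\{0,1\}^n$. A blind jammer chooses words $w_1,\dots,w_\omega\in\{0,1\}^n$, so $\log|\cT_n|=n\omega$. Bob receives $i$ and the unordered pair $\{w,w_i\}$.

Let $U=X$ be uniform. Then $I_E=0$, and $I_B=1$ because at most two inputs fit each output. Let $u$ beat $u'$ when $u$ has the received index and $u'$ does not. This gives $\sym_1(U)\le1/\omega$, so $\tau(U)\to1$.

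Yet the capacity is zero. Given a code, James draws a message and a word for each $i$, from their conditional law given that Alice's index is $i$. Let $M'$ be his message for the index that she uses. Then $M$ and $M'$ are exchangeable given $Y$, and
\[
2\Pr\{\psi(Y)=M\}\le1+\Pr\{M=M'\}\le1+\omega/J.
\]
\end{example}

The next two theorems compare listening and blind jammers.

\begin{theorem}\label{th:pos}
Consider a memoryless AVWC in which $|\cX|=2$, or $W_s$ does not depend on $s$, or $W$ is not maskable. The following are equivalent:
\begin{enumerate}
\item $C>0$;
\item $\Cbl>0$;
\item $W$ is not symmetrizable, and for all distributions $q,r$ on $\cS$ some one-letter input satisfies $I(U;Y_q)>\sum_sr(s)I(U;Z_s)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:sep}
For every $\epsilon>0$ there is a memoryless AVWC with a state-independent main channel such that $\Cbl\ge1-\epsilon$ and $0<C\le\epsilon$.
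\end{theorem}

They are proved in Appendices~\ref{app:pos} and~\ref{app:sep}.

We close the section with the lemma behind Theorems~\ref{th:dm} and~\ref{th:gen}. Fix $n$, an input $U$, a rule, and a set $\cA\subset\cU\times\cY_n$. Say that $u$ is \emph{listed} at $y$ if $(u,y)\in\cA$. Draw codewords $u_{jk}$, $j\in[J]$, $k\in[K]$, independently from $P_U$. Those with first index $j$ form \emph{bin} $j$.

To send $j$, Alice picks $k$ uniformly and draws $X$ from $P_{X|U}(\cdot|u_{jk})$. Bob outputs $j$ if some listed codeword of bin $j$ beats all listed codewords of the other bins. At most one $j$ has this property; if none has, he outputs 1. Define
\[
\cB_j=\{(u,y):\ u\text{ is not listed at $y$, or fails to beat at $y$ some listed codeword outside bin }j\}.
\]

\begin{lemma}\label{lem:key}
Let $\Gamma\ge1$, $0<\eta\le1$ and $\mu=\max_\sigma P_\sigma\{\imath(U;T)>\log\Gamma\}$. With probability at least $1-2J|\cT_n|e^{-K\eta^2/(3\Gamma)}$, the codebook satisfies, for all $j$ and all $\sigma$,
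\begin{align}
\SD\big(Q_j^\sigma,P_\sigma\{T\in\cdot\}\big)&\le\mu+\eta,\label{eq:sec}\\
e(j,\sigma)&\le P_\sigma\{(U,Y)\in\cB_j\}+\mu+2\eta.\label{eq:rel}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:key}. On the right of \eqref{eq:rel} the codebook is fixed and $U$ is a fresh sample from $P_U$. We may therefore analyze the decoder as if the transmitted word were independent of the codebook, although James knows both the codebook and the message.

\section{Concluding Remarks and Discussions}
\subsection{Comparison with the blind jammer}
On unconstrained memoryless channels, listening changes the value of the capacity. It changes neither the role of symmetrizability nor the agreement of the four criteria. Formula \eqref{eq:Rstar} is multi-letter, and we have reduced it to one letter only under the hypothesis of Corollary~\ref{cor}. We do not know whether Theorem~\ref{th:pos} extends to main channels that are maskable but not symmetrizable.

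For general channels the two pairs of capacities in Theorem~\ref{th:gen} can differ. Let Bob receive $n$ bits without noise, and let Eve see all of them with probability $n^{-1/2}$ and nothing otherwise. Uncoded transmission gives $\Csem=1$, while $I(M;T)=n^{-1/2}I(M;X)$ forces $\Cstr=\Cmis=0$. The identity $\Csem=\Cmis$ in \cite[Corollary 1]{BCCG} thus needs an assumption on how fast the advantage decays. Decay of order $o(1/n)$ suffices, by \eqref{eq:F2} below.

\subsection{Consequences for cryptographic problems}
In the code of Theorem~\ref{th:dm}, secrecy provides authentication. The first part of the transmission fixes Bob's list of candidates and hides Alice's codeword from James. The last few letters of that codeword then act as a challenge that he cannot predict, and his forgeries are already fixed. No key is needed at any stage. The argument conditions on a classical view, so it does not cover attackers with quantum memory. Non-malleability over channels on which reliability is impossible is also outside our results.

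\appendices

\section{Elementary Bounds and Proof of Lemma \ref{lem:tau}}\label{app:tau}
We use the minimax theorem, the inequalities of Bernstein and Azuma, the method of types, and the following three bounds.

First, for distributions $P\ll P'$ and $\xi>\log e$,
\begin{equation}\label{eq:F1}
P\{\log(P/P')>\xi\}\le\frac{D(P\|P')}{\xi-\log e}.
\end{equation}
Indeed, $D(P\|P')=\E_{P'}f(P/P')$ with $f(v)=v\log v-(v-1)\log e$, and $f(v)\ge\max\{0,v(\log v-\log e)\}$.

Second, suppose all the laws $Q_j^\sigma$, $j\in[J]$, are within distance $\epsilon\le\frac12$ of one law. Then for every distribution of $M$,
\begin{equation}\label{eq:F2}
I(M;T)\le h(\epsilon)+\epsilon\log J.
\end{equation}
To see this, couple $T$ with a variable $T'$ independent of $M$ so that $G=\mathbf 1\{T\ne T'\}$ has mean at most $\epsilon$. Then $I(M;T)\le I(M;G,T|T')\le H(G)+\Pr\{G=1\}\log J$.

Third, if $\Theta$ is a sum of independent $[0,1]$-valued variables and $L\ge1$, the Chernoff bound gives
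\begin{equation}\label{eq:F3}
\Pr\{\Theta\ge L\}\le(e\,\E\Theta)^L.
\end{equation}

We now prove Lemma~\ref{lem:tau}. Clearly $\sym_1\le\sym_L\le L\,\sym_1$, so it suffices to treat $L=1$. Let $\top$ denote the exchange of $u$ and $u'$.

The laws $P=P_{UU'Y}$ that James can produce depend linearly on $\sigma(t)P_{U'|T}(u'|t)$, so they form a compact convex set. Consider functions $\varphi(u,u',y)\in[0,1]$ with $\varphi+\varphi^\top=1$. For fixed $P$,
\[
\min_\varphi\E_P[1-\varphi]=\tfrac12\sum\min\{P,P^\top\}=\tfrac12\big(1-\SD(P,P^\top)\big).
\]
By the minimax theorem, one $\varphi$ has $\E_P[1-\varphi]\le(1-\tau)/2$ for all $P$. Let $u$ beat $u'$ when $\varphi>\frac12$. Markov's inequality gives $\sym_1\le1-\tau$.

Conversely, take an optimal rule. A channel from $T$ to $U'$ is a mixture of maps. So the event ``$u$ beats $u'$ at $y$'' has probability at least $1-\sym_1$ under $P$, and at most $\sym_1$ under $P^\top$. Hence $\tau\ge1-2\,\sym_1$.\hfill$\blacksquare$

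\section{Proof of Lemma \ref{lem:key}}\label{app:key}
Views with $N(t)=0$ never occur and are omitted. Call $(u,t)$ \emph{regular} if $N(t|u)\le\Gamma N(t)$. For regular pairs put
\[
\alpha(u,t)=\frac{N(t|u)}{N(t)},\qquad \beta_j(u,t)=\sum_{y:\,(u,y)\in\cB_j}\frac{N(y,t|u)}{N(t)},
\]
and let both be zero for other pairs. For fixed $t$, both functions take values in $[0,\Gamma]$ and have mean at most 1 under $P_U$. Their variances are therefore at most $\Gamma$.

Fix $j$ and $t$, and condition on all bins other than $j$. This determines $\cB_j$, and the codewords of bin $j$ remain independent with law $P_U$. By Bernstein's inequality, each of
\begin{equation}\label{eq:conc}
\frac1K\sum_k\alpha(u_{jk},t)\ge\E\alpha(U,t)-\eta,\qquad
\frac1K\sum_k\beta_j(u_{jk},t)\le\E\beta_j(U,t)+\eta
\end{equation}
fails with probability at most $e^{-K\eta^2/(3\Gamma)}$. A union bound over $j$ and $t$ gives the probability in the lemma. No strategy appears in \eqref{eq:conc}.

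Assume \eqref{eq:conc} for all $j,t$, and take any $\sigma$. Write $P_\sigma(t)=\sigma(t)N(t)$. By the definition of $\mu$,
\begin{equation}\label{eq:mass}
\sum_tP_\sigma(t)\,\E\alpha(U,t)\ge1-\mu.
\end{equation}
We have $Q_j^\sigma(t)\ge P_\sigma(t)\frac1K\sum_k\alpha(u_{jk},t)$. Since $\E\alpha(U,t)\le1$,
\[
\sum_t\big(P_\sigma(t)-Q_j^\sigma(t)\big)^+\le\sum_tP_\sigma(t)\big(1-\E\alpha(U,t)+\eta\big)\le\mu+\eta.
\]
This is \eqref{eq:sec}.

When $j$ is sent, the codeword and the view form a regular pair with probability $\sum_tP_\sigma(t)\frac1K\sum_k\alpha(u_{jk},t)$. By \eqref{eq:conc} and \eqref{eq:mass}, this is at least $1-\mu-\eta$. An error requires the codeword and Bob's output to lie in $\cB_j$. The probability that this happens with a regular pair is
\[
\sum_tP_\sigma(t)\frac1K\sum_k\beta_j(u_{jk},t)\le\sum_tP_\sigma(t)\,\E\beta_j(U,t)+\eta\le P_\sigma\{(U,Y)\in\cB_j\}+\eta.
\]
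Together these bounds give \eqref{eq:rel}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:dm} and Corollary \ref{cor}}\label{app:dm}
\subsection{Converse}
By Fano's inequality, reliable codes have $\log J=O(n)$. With \eqref{eq:F2}, this shows that $\Cwk$ is the largest of the four capacities, for every GAVWC. It suffices to bound $\Cwk$.

If $\Lambda$ symmetrizes $W$, James uses the attack of \cite{Ericson}. He encodes an independent uniform message $M'$ into $X'^n$ and draws $S_i$ from $\Lambda(\cdot|X_i')$. The law of $(M,M',Y^n)$ is symmetric in $M$ and $M'$. So $2\Pr\{\psi(Y^n)=M\}\le1+1/J$, and $\Cwk=\Cbl=0$.

In general, take a weakly secret code with average error $\lambda\to0$, and put $\ell=n$ and $U=M$ in \eqref{eq:Rstar}. Fano's inequality gives $nR^*\ge(1-\lambda)\log J-1-o(n)$. Hence $\Cwk\le R^*$.

\subsection{A test function}
Assume that $W$ is not symmetrizable. We claim that there are $\kappa>0$ and a real function $g$ such that
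\begin{equation}\label{eq:g}
g(x,x',y)=-g(x',x,y),\qquad \frac1{|\cX|}\sum_{x,y}W_s(y|x)g(x,x',y)\ge\kappa\quad\text{for all }x',s.
\end{equation}
For each $\Lambda$, the function $D_\Lambda$ of \eqref{eq:D} is not symmetric. So the sign of $D_\Lambda-D_\Lambda^\top$ is an antisymmetric function, bounded by 1, whose inner product with $D_\Lambda$ is positive. By compactness and the minimax theorem, a single antisymmetric $g_0$ satisfies $\min_\Lambda\langle g_0,D_\Lambda\rangle>0$. This minimum equals $|\cX|\sum_{x'}v(x')$, where
\[
v(x')=\min_s\frac1{|\cX|}\sum_{x,y}W_s(y|x)g_0(x,x',y).
\]
Thus the average $\kappa$ of $v$ is positive, and $g(x,x',y)=g_0(x,x',y)+v(x)-v(x')$ satisfies \eqref{eq:g}.

\subsection{Achievability}
Fix $\ell$ and an input $(U,X^\ell)$ such that
\[
b:=\min_\sigma I_\sigma(U;Y^\ell)\ >\ a:=\max_\sigma I_\sigma(U;S^\ell,Z^\ell).
\]
Fix small $\gamma,\delta>0$. Given $n$, let $\nu=\lfloor n/(\ell+\gamma)\rfloor$ and $m=n-\ell\nu=\gamma\nu+O(1)$.

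We apply Lemma~\ref{lem:key} to the input $\bar U=(U_1,\dots,U_\nu,C_1,\dots,C_m)$, whose components are independent. Each $U_r$ has law $P_U$ and generates the $r$th block of $\ell$ letters through $P_{X^\ell|U}$. The \emph{check letters} $C_i$ are uniform on $\cX$ and are sent unchanged in the last $m$ positions. Below, $n$ is large and $\chi>0$ denotes a constant that depends on neither $n$ nor $\sigma$.

The following observation is used twice. Under the reference law, condition on everything that happens before block $r$. Then $U_r$ has law $P_U$, and James uses some strategy from $\Sigma_\ell$ during that block.

\emph{Leakage.} The density $\imath(\bar U;T)$ is a sum with one term for each block and one for each check letter. The block terms are bounded and have conditional mean at most $a$. Each check term is at most $\log|\cX|$. With $\Gamma=2^{\nu(a+\delta)}|\cX|^m$, Azuma's inequality gives $\mu\le e^{-\chi n}$.

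\emph{Lists.} Let $\cQ$ be the compact convex set of laws of $(U,Y^\ell)$ under the strategies in $\Sigma_\ell$. Choose $\zeta>0$ so that every law within distance $\zeta$ of $\cQ$ has mutual information at least $b-\delta$. List $\bar u$ at $y^n$ if the joint type of $u_1,\dots,u_\nu$ and the $\nu$ output blocks is within $\zeta$ of $\cQ$.

The conditional law of each block lies in $\cQ$, and so does the average of these laws. By Azuma's inequality, $\bar U$ is listed except with probability $e^{-\chi n}$. For fixed $y^n$, the method of types shows that an independent codeword is listed with probability at most
\[
(\nu+1)^{|\cU||\cY|^\ell}2^{-\nu(b-\delta)}\le2^{-\nu(b-2\delta)}.
\]
Take
\[
\eta=2^{-\nu\delta},\qquad K=\lceil\Gamma2^{3\nu\delta}\rceil,\qquad J=\lfloor2^{\nu(b-3\delta)}/K\rfloor.
\]
The expected number of codewords listed at a given output is at most $2^{-\nu\delta}$. Fix an integer $L>\ell\log|\cY|/\delta$. Listing depends only on the first $\ell\nu$ output letters. By \eqref{eq:F3} and a union bound over these letters, all lists have size less than $L$, with probability tending to 1. The conclusion of Lemma~\ref{lem:key} also holds with probability tending to 1, because $K\eta^2/\Gamma\ge2^{\nu\delta}$ and $\log(J|\cT_n|)=O(n)$. Fix a codebook with both properties.

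\emph{The rule.} The rule is fixed independently of the codebook. Let $\bar u$, with check letters $c_i$, beat $\bar u'$, with check letters $c_i'$, if
\[
\sum_{i=1}^mg(c_i,c_i',y_{\ell\nu+i})>0.
\]
This is a rule because $g$ is antisymmetric.

Under the reference law, condition on the first $\ell\nu$ channel uses. The list is now fixed, and so are the check letters $c_i'$ of each of its members. Each $C_i$ is uniform and independent of the past and of the state with which it is sent. By \eqref{eq:g}, each term $g(C_i,c_i',Y_{\ell\nu+i})$ has conditional mean at least $\kappa$. By Azuma's inequality, $\bar U$ fails to beat a given member of the list with probability at most $e^{-\chi n}$. Therefore
\[
P_\sigma\{(\bar U,Y^n)\in\cB_j\}\le(1+L)e^{-\chi n}\quad\text{for all }j,\sigma.
\]

By \eqref{eq:rel}, \eqref{eq:sec} and \eqref{eq:F2}, the maximal error and both advantages are exponentially small. The rate tends to
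\[
\frac{b-a-7\delta-\gamma\log|\cX|}{\ell+\gamma}.
\]
Letting $\gamma,\delta\to0$ and optimizing over $\ell$ and the input proves the theorem.\hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor}}
For a one-letter input put
\[
f(P_{UX};q,r)=I(U;Y_q)-\sum_sr(s)I(U;Z_s).
\]
This function is continuous and convex in $(q,r)$. A code for the blind AVWC is reliable when the states are i.i.d.\ with law $q$. It is also secret when the states are i.i.d.\ with law $r$ and known to Eve. The weak secrecy capacity of a discrete memoryless wiretap channel is $\max_{P_{UX}}[I(U;Y)-I(U;Z)]$ \cite{CK}. Hence, for every memoryless AVWC,
\begin{equation}\label{eq:CK}
C\le\Cbl\le\max_{P_{UX}}f(P_{UX};q,r)\quad\text{for all }q,r.
\end{equation}
Let $f_0(P_X)$ be the value of $f$ when $U=X$. Then $f(P_{UX})=f_0(P_X)-\E f_0(P_{X|U})$. The hypothesis gives $f\ge0$. So $f_0$ is nonnegative and concave in $P_X$, and $f\le f_0$. By \eqref{eq:CK} and the minimax theorem, $\Cbl\le\max_{P_X}\min_{q,r}f_0$. Taking $\ell=1$ and $U=X$ in Theorem~\ref{th:dm} shows that $C$ is at least this value.\hfill$\blacksquare$

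\section{Proof of Theorem \ref{th:gen}}\label{app:gen}
\subsection{Proof of Part 1}
The upper bound on $\Cmis$ is immediate, and that on $\Csem$ was noted in Appendix~\ref{app:dm}. For the lower bounds, take weakly secret codes of rate at least $R>\rho$, with $J_0$ messages, decoder $\psi$ and average error $\lambda\to0$. Fix $0<\delta<(R-\rho)/6$.

Let $U$ be the uniform message and $X$ its encoding. With $\Gamma=2^{n\delta}$, \eqref{eq:F1} gives
\begin{equation}\label{eq:mu}
\mu\le\frac{\max_\sigma I_\sigma(U;T)}{n\delta-\log e}.
\end{equation}
So $\mu\to0$, and $\mu=o(1/n)$ if the codes are strongly secret.

Apply Lemma~\ref{lem:key} with $\cA=\{(u,y):\psi(y)=u\}$, the rule in which nothing beats anything, and
\[
\eta=2^{-n\delta},\qquad K=\lceil2^{n(\rho+4\delta)}\rceil,\qquad J=\lceil2^{n(R-\rho-6\delta)}\rceil.
\]
A good codebook exists for large $n$, since $K\eta^2/\Gamma\ge2^{n(\rho+\delta)}$ and $\log|\cT_n|<nL_n$. If $(u,y)\in\cB_j$, then $\psi(y)\ne u$ or $u$ is one of the $JK$ codewords. Hence $P_\sigma\{(U,Y)\in\cB_j\}\le\lambda+JK/J_0\to0$.

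The new code has vanishing maximal error and vanishing $\mathrm{Adv}^{DS}$. If $\mu=o(1/n)$, then $\mathrm{Adv}^{MIS}\to0$ as well, by \eqref{eq:F2}. Letting $\delta\to0$ proves Part 1.

\subsection{Proof of Part 2: Converse}
Keep the original codes and the input $U$ from Part 1, with $\rho=0$. Since $\delta$ can be arbitrarily small, \eqref{eq:mu} gives $I_E=0$.

Next, $\imath_\sigma(u;y)=\log J_0+\log P_\sigma(u|y)$. Splitting according to whether $\psi(Y)=U$ gives
\[
P_\sigma\{P_\sigma(U|Y)<2^{-n\delta}\}\le\lambda+2^{-n\delta}.
\]
Hence $I_B\ge R$.

Finally, let $u$ beat $u'$ at $y$ if $\psi(y)=u\ne u'$. This rule fails only if $\psi(Y)\neq U$ or $U\in F(T)$. If $\imath(u;t)\le n\delta$, then $u$ has posterior probability at most $2^{n\delta}/J_0$ given $t$. So
\[
\sym_{L_n}(U)\le\lambda+\mu+L_n2^{n\delta}/J_0\to0.
\]
Thus $R$ is at most the right side of \eqref{eq:gen}.

\subsection{Proof of Part 2: Achievability}
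Let $\sym_{L_n}(U_n)\to0$ and $I_E<a<b<I_B$. Fix $0<\delta<(b-a)/4$, and put $\epsilon_n=\sup_\sigma P_\sigma\{\imath_\sigma(U_n;Y)<nb\}$. Then $\epsilon_n\to0$.

We first find one set $\cA$ for all strategies. Consider the compact convex set of functions $\varphi:\cU\times\cY_n\to[0,1]$ with $\sum_uP_U(u)\varphi(u,y)\le2^{-nb}$ for every $y$. For each $\sigma$, it contains the indicator of $\{P_\sigma(y)>0,\ \imath_\sigma(u;y)\ge nb\}$, whose mean under $P_\sigma$ is at least $1-\epsilon_n$. The mean is bilinear in $(\varphi,\sigma)$. By the minimax theorem, one $\varphi$ has mean at least $1-\epsilon_n$ for all $\sigma$. The set $\cA=\{\varphi\ge\frac12\}$ then satisfies
\begin{equation}\label{eq:A}
P_\sigma\{(U,Y)\notin\cA\}\le2\epsilon_n\ \text{ for all }\sigma,\qquad
P_U\{u:(u,y)\in\cA\}\le2^{1-nb}\ \text{ for all }y.
\end{equation}

Apply Lemma~\ref{lem:key} with this set, a rule attaining $\sym_{L_n}(U_n)$, and
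\[
\Gamma=2^{na},\quad\eta=2^{-n\delta},\quad K=\lceil2^{n(a+3\delta)}\rceil,\quad J=\lceil2^{n(b-a-4\delta)}\rceil.
\]
Then $\mu\to0$. Since $\rho=0$, the conclusion of the lemma holds with probability tending to 1.

We now show that James can place only a few codewords on Bob's list with appreciable probability. For a view $t$ with $N(t)>0$, let $p_t(u')$ be the reference probability that $u'$ is listed at $Y$, given $T=t$. It does not depend on $\sigma$. By \eqref{eq:A}, its mean over $u'\sim P_U$ is at most $2^{1-nb}$. Put $\theta=2^{-n\delta/2}$ and
\[
\Theta_t=\sum_{j,k}\min\{1,\ p_t(u_{jk})/\theta\}.
\]
Since $JK\le4\cdot2^{n(b-\delta)}$, we have $\E\Theta_t\le8\theta$. Let $c=\lceil8/\delta\rceil$. For large $n$, \eqref{eq:F3} gives
\[
\Pr\{\Theta_t\ge cL_n\}\le2^{-n\delta cL_n/4}\le2^{-2nL_n}\le2^{-n}/|\cT_n|.
\]
So we can fix a codebook that satisfies the conclusion of Lemma~\ref{lem:key} and has $\Theta_t<cL_n$ for every $t$.

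Call a codeword \emph{heavy} at $t$ if $p_t(u_{jk})>\theta$. There are fewer than $cL_n$ of these, so they can be split into sets $F_1(t),\dots,F_c(t)$ of size at most $L_n$. The probability that $U$ fails to beat some codeword that is heavy at $T$ is thus at most $c\,\sym_{L_n}(U_n)$. Given $T=t$, the probability that any other codeword is listed is at most $\theta\Theta_t$. Hence, uniformly in $j$ and $\sigma$,
\[
P_\sigma\{(U,Y)\in\cB_j\}\le2\epsilon_n+c\,\sym_{L_n}(U_n)+cL_n\theta\to0.
\]
Lemma~\ref{lem:key} gives $\Csem\ge b-a-4\delta$, which proves Part 2.

\subsection{Proof of Part 3}
Here $L_n$ is bounded, so the claim follows from Lemma~\ref{lem:tau}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:pos}}\label{app:pos}
Statement 1 implies statement 2 because $C\le\Cbl$. Statement 2 implies statement 3 by \eqref{eq:CK} and the symmetrizing attack, which is blind.

Assume statement 3. Then $W$ is not maskable in any of the three cases. Indeed, a maskable state-independent channel has equal rows and is symmetrizable. A maskable channel with $\cX=\{0,1\}$ has $W_{q_0}(\cdot|0)=W_{q_1}(\cdot|1)$ for some $q_0,q_1$, and is symmetrized by $\Lambda(\cdot|x)=q_{1-x}$.

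By Theorem~\ref{th:dm} it suffices to show $R^*>0$. Alice will switch privately among several inputs and tell Bob the schedule afterwards.

\emph{The schedule.} By compactness, there are one-letter inputs $P_1,\dots,P_d$ such that $\max_lf(P_l;q,r)>0$ for all $q,r$. Since $f$ is convex in $(q,r)$, the minimax theorem gives a random index $Q\in[d]$ with $\min_{q,r}\E f(P_Q;q,r)=\Delta>0$. Let $U$ be a vector of independent auxiliary variables, one for each $P_l$, and independent of $Q$. Generate $X$ from component $Q$ of $U$ according to $P_Q$. Then
\begin{equation}\label{eq:Delta}
\min_qI(U;Y_q|Q)-\max_sI(U;Z_s|Q)=\Delta.
\end{equation}
A conditioning variable of this kind appears in the upper bound of \cite{GCP}. In the first $\nu$ letters, Alice uses i.i.d.\ copies $(Q_i,U_i,X_i)$.

\emph{Sending the schedule.} Since $W$ is not maskable, the compact sets $\{PW_q\}_q$, one for each $P$, have empty intersection. So there are input distributions $\Pi_1,\dots,\Pi_p$ whose sets already have empty intersection. Let $\cQ'$ consist of the laws $\frac1p(\Pi_aW_{q_a})(y)$ on $[p]\times\cY$, for all $q_1,\dots,q_p$. This set is compact and convex, and contains no product law. Hence, for some $\beta,\zeta>0$, all laws within $\zeta$ of $\cQ'$ have mutual information at least $3\beta$.

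Let $m$ be the least multiple of $p$ with $m\ge\nu$ and $d^\nu\le2^{m\beta}$. Assign to each schedule in $[d]^\nu$ an independent word $a^m$, uniform among the words in which all symbols of $[p]$ occur equally often. List a schedule at $y^m$ if the joint type of its word and $y^m$ is within $\zeta$ of $\cQ'$. By the method of types, the expected list size at each $y^m$ is at most $2^{-m\beta}$ for large $\nu$. By \eqref{eq:F3} and a union bound, some assignment has all lists of size less than a constant $L$. Fix it.

In the next $m$ letters, Alice takes the word $a^m$ of $Q^\nu$ and draws her inputs independently from $\Pi_{a_1},\dots,\Pi_{a_m}$. Given $Q^\nu$ and the past, the $i$th of these outputs has law $\Pi_{a_i}W_q$ for some $q$. By Azuma's inequality, $Q^\nu$ is listed except with probability exponentially small in $m$, uniformly in $\sigma$. With $\ell=\nu+m$, it follows that $H(Q^\nu|Y^\ell)=O(1)$ uniformly in $\sigma$.

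\emph{The two information terms.} For $i\le\nu$, the state $S_i$ is independent of $(Q_i,U_i,X_i)$. Since the $U_i$ are independent,
\[
I_\sigma(U^\nu;Y^\ell)\ge I_\sigma(U^\nu;Y^\ell,Q^\nu)-O(1)\ge\sum_{i\le\nu}I_\sigma(U_i;Y_i|Q_i)-O(1)\ge\nu\min_qI(U;Y_q|Q)-O(1).
\]
Given $Q^\nu$, the last $m$ letters tell James nothing more about $U^\nu$. By the chain rule,
\[
I_\sigma(U^\nu;S^\ell,Z^\ell)\le I_\sigma(U^\nu;S^\nu,Z^\nu|Q^\nu)\le\sum_{i\le\nu}I_\sigma(U_i;Z_i|Q_i,S_i)\le\nu\max_sI(U;Z_s|Q).
\]
By \eqref{eq:Delta}, $\ell R^*\ge\nu\Delta-O(1)$, which is positive for large $\nu$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:sep}}\label{app:sep}
Let $d\ge8$. The input letter is $X=(A,B)\in[d^2]\times\{\pm1\}$. Bob receives a vector in $\{\pm1\}^{d^2}$ whose coordinate $A$ equals $B$ and whose other coordinates are independent uniform signs. A state is a subset $s\subset[d^2]$ of size $d$. James always sees $A$, and he sees $B$ exactly when $A\in s$. The main channel is state-independent and has distinct rows, so it is not symmetrizable.

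\emph{The blind jammer.} For a non-symmetrizable main channel, the blind strong secrecy capacity is \cite{WNB,NWB}
\[
\lim_{\ell\to\infty}\frac1\ell\sup_{(U,X^\ell)}\Big[\min_qI(U;Y_q^\ell)-\max_{s^\ell}I(U;Z^\ell_{s^\ell})\Big].
\]
Let $U=B^\ell$ be uniform, and use one independent uniform $A$ in all $\ell$ letters. The first term is at least $\ell-2\log d$, and the second equals $\ell/d$. Hence $\Cbl\ge1-1/d$. Theorem~\ref{th:pos} then gives $C>0$.

\emph{The listening jammer.} Fix any input $(U,X^\ell)$. Let James take as $S_i$ a set of $d$ most likely values of $A_i$ given $Z^{i-1}$. By Theorem~\ref{th:dm}, it suffices to bound
\[
\Delta=\tfrac1\ell\big[I(U;Y^\ell)-I(U;Z^\ell)\big]
\]
for this strategy, and we may assume $\Delta>0$.

Let $i$ be independent and uniform on $[\ell]$. Put $O=(i,Z^{i-1})$, $Q=Y_{i+1}^\ell$ and $G=(U,Q)$, and drop the index $i$ from the current letters. The Csisz\'ar sum identity \cite{CK}, which holds for arbitrary random variables, gives
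\[
\Delta=I(U;Y|O,Q)-I(U;Z|O,Q),\qquad I(Q;Z|O)=I(Z^{i-1};Y|Q,i).
\]
Given $X$, the vector $Y$ is independent of $(O,G,Z)$ and has entropy $d^2-1$. So both mutual informations involving $Y$ are at most 1. As $\Delta>0$,
\begin{equation}\label{eq:two}
I(G;A|O)\le I(Q;Z|O)+I(U;Z|O,Q)\le2.
\end{equation}

The set $S$ is a function of $O$. Let $Y_S$ and $Y_{S^c}$ be the coordinates of $Y$ inside and outside $S$. Given $(O,Z)$, the vector $Y_S$ is independent of $G$. Hence $I(U;Y_S|O,Q)\le I(U;Z|O,Q)$, and
\begin{equation}\label{eq:out}
\Delta\le I(U;Y_{S^c}|O,Q,Y_S)\le(d^2-d)-H(Y_{S^c}|O,G,Y_S).
\end{equation}
Put $c_a=\E[B\,\mathbf 1\{A=a\}|O,G]$, so that $|c_a|\le P(a|O,G)$. Given $(O,G)$, the densities of $Y$ and of $Y_S$ with respect to the uniform law are
\[
p(y)=1+\sum_ac_ay_a,\qquad \hat p(y)=1+\sum_{a\in S}c_ay_a.
\]
Viewing both as densities on $\{\pm1\}^{d^2}$, the right side of \eqref{eq:out} is $\E D(p\|\hat p)$. Since $\sum_a|c_a|\le1$, we have $|p-\hat p|\le\hat p$. Writing $\E_y$ for the uniform average,
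\[
\frac{D(p\|\hat p)}{\log e}\le\E_y\frac{(p-\hat p)^2}{\hat p}\le\E_y|p-\hat p|\le\Big(\sum_{a\notin S}c_a^2\Big)^{1/2}\le d^{-1/4}+\sum_{\substack{a\notin S\\P(a|O,G)>d^{-1/2}}}P(a|O,G).
\]
By the choice of $S$, every $a\notin S$ has $P(a|O)\le1/d$. The expectation of the last sum is therefore at most the probability that $P(A|O,G)/P(A|O)>d^{1/2}$. By \eqref{eq:F1} and \eqref{eq:two}, this is at most $2/(\frac12\log d-\log e)$. We conclude that
\[
C\le\Big(d^{-1/4}+\frac4{\log d-2\log e}\Big)\log e.
\]
Taking $d$ large proves the theorem.\hfill$\blacksquare$

\end{document}
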